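# Binary response model with more instruments than observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what can be estimated in the endogenous probit model when the number of instruments $K$ exceeds the sample size $n$ and the first stage is not sparse. Unlike in the linear model, the instruments can be too strong. Let $\mu^2$ denote the concentration parameter. If $K\ge n^{1+\epsilon}$, the minimax rate for the coefficient under the Rivers–Vuong normalization is $\min\{1,\sqrt K/\mu^2+\mu^2/n\}$, so consistency requires weak instruments. The average structural function is consistently estimable if and only if $\mu^2/\sqrt K\to\infty$, for sub-Gaussian instruments with an unknown distribution and a well-conditioned covariance. If the covariance may be nearly singular, this remains true for weak instruments. With strong ones, no procedure then determines the sign of the effect uniformly better than a coin toss.

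## 1 Introduction

The control function estimator of Rivers and Vuong (1988) is the usual tool for a binary outcome with a continuous endogenous regressor. It adds the first-stage residual to a probit regression, and so presumes that this residual is close to the true first-stage error. Seong (2022) shows that regularization preserves this property with many nearly weak instruments, including function-valued ones. Those results assume a covariance with bounded trace and a source condition on the first-stage coefficient. Without such restrictions, or sparsity, the first-stage error cannot in general be recovered once the instruments far outnumber the observations.

In the linear model this is no obstacle. Consistency is governed by $\mu^2/\sqrt K$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022), and jackknife estimators remain available when $K>n$ (Hansen and Kozbur, 2014). This paper asks whether the same is true of the binary response model. The answer depends on the target, and it is not monotone in instrument strength. The table shows when a uniformly consistent estimator exists if $K\ge n^{1+\epsilon}$ and $\mu^2/\sqrt K\to\infty$.

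| Target | Weak: $\mu^2/n\to0$ | Strong: $\mu^2=n$, well-conditioned | Strong: $\mu^2=n$, nearly singular |
|---|---|---|---|
| Coefficient in the linear model | yes | yes | yes |
| Average structural function (ASF) | yes | yes | no, not even the sign of its slope |
| Probit coefficient | yes | no | no |

We also obtain the minimax rate for the coefficient at every strength, and for the ASF when $\mu^2\le n^{1-\epsilon}$. The normalization of the error variance, which Seong (2022) selects for convenience, thus decides whether the coefficient can be estimated at all.

The results we know for related models do not cover this setting. Frazier et al. (2020) study weak identification with a fixed number of instruments. Cattaneo, Jansson and Ma (2019) treat nonlinear two-step estimators with $K=O(\sqrt n)$. Van der Laan, Kallus and Bibaut (2025) allow many weak instruments in a model with an additive error. Iwata (2001) and Chen, Liu and Mukherjee (2024) handle nonlinear links through linear moments by using normality of the design, which we do not assume.

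We borrow several tools. Verzelen and Gassiat (2018) discovered that the explained variance in a linear regression with unknown covariance is not estimable when $K\ge n^{1+\epsilon}$. Kong and Valiant (2018) quantified this and introduced the U-statistics that we use for that variance. Our lower bound for the coefficient rests on their phenomenon. We prove the version we need by information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Removing normal errors with Hermite polynomials is classical (Stefanski, 1989). To our knowledge, the four theorems below, the identification argument in Lemma 3 and the sign reversal in Example 1 are new.

Section 2 sets out the model, Section 3 gives the estimators and results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The Model

We observe $n$ iid copies of $(y,Y,Z)$, where $Y$ is scalar, $Z\in\mathbb R^K$, and
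$$y=1\{\delta+\beta Y\ge u\},\qquad Y=\gamma+V,\qquad \gamma=\pi'Z,\qquad u=\eta-\psi V. \tag{2.1}$$
The variables $Z$, $V\sim\mathcal N(0,\sigma^2)$ and $\eta\sim\mathcal N(0,1)$ are independent, and $\mathbb E Z=0$. This is the model of Seong (2022) with an intercept and one endogenous regressor. The scale is fixed by $\operatorname{Var}(u\mid Z,V)=1$. We write
$$\mathcal K=\mathbb E[ZZ'],\qquad s=\mathbb E\gamma^2,\qquad v=\mathbb EY^2=s+\sigma^2 .$$

In the linear model, any function of $Z$ that is correlated with $Y$ identifies $\beta$. This is why $\gamma$ need not be learned there. The following example shows that the binary model lacks this property.

**Example 1.** Let $\gamma$ and $V$ be standard normal, and take $\delta=6$, $\beta=\pm2$ and $\psi=-2\beta$. Then $y=1\{6+\beta D\ge\eta\}$, where $D=\gamma-V\sim\mathcal N(0,2)$ is independent of $Y$. Let $\zeta\in\{-1,1\}$ be an instrument with $\mathbb E[\zeta\mid\gamma]=\sin(2\omega\gamma)$. Since $2\gamma=Y+D$,
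$$\mathbb E[y\zeta\mid Y]=\sin(\omega Y)\,\mathbb E[\Phi(6+\beta D)\cos\omega D]+\cos(\omega Y)\,\mathbb E[\Phi(6+\beta D)\sin\omega D].$$
The first expectation on the right is even in $\beta$. The second equals
$$\pm e^{-\omega^2}\operatorname{Im}\Phi(2+4\mathrm i\omega/3)=\pm e^{-\omega^2}\phi(2)\int_0^{4\omega/3}e^{x^2/2}\cos(2x)\,dx .$$
The integral is positive when its upper limit is $\pi/4$ and negative when it is $\pi/2$. It therefore vanishes at some $\omega\in(3\pi/16,3\pi/8)$, which we fix.

Neither $\mathbb E[y\mid Y]$ nor the law of $(Y,\zeta)$ depends on the sign of $\beta$. Hence $(y,Y,\zeta)$ has the same law under $\beta=2$ and $\beta=-2$. Yet $\zeta$ is independent of $(u,V)$, and $\mathbb E[\zeta Y]=2\omega e^{-2\omega^2}>1/7$. $\square$

Chesher and Rosen (2013) show that binary outcome models without a specified first stage are typically set identified. In Example 1 the triangular structure and joint normality both hold, and only part of the instrument vector is missing.

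### 2.1 The role of the normalization

Let $e=-u/\sqrt{1+\psi^2\sigma^2}$ and
$$\vartheta=(a,b,\kappa)=\frac{(\delta,\ \beta,\ \psi\sigma^2)}{\sqrt{1+\psi^2\sigma^2}} .$$
Then $y=1\{a+bY+e\ge0\}$, where $e$ is standard normal and $\kappa=\operatorname{Cov}(Y,e)$. The ASF of Blundell and Powell (2004) is
$$x\mapsto\mathbb E\,\Phi(\delta+\beta x+\psi V)=\Phi(a+bx),$$
and its derivative is the average partial effect. The two parametrizations are related in the familiar way (Wooldridge, 2010):
$$(\delta,\beta,\psi)=\frac{(a,\ b,\ \kappa/\sigma^2)}{\sqrt{1-\kappa^2/\sigma^2}},\qquad \sigma^2=v-s. \tag{2.2}$$
Passing from the ASF to the coefficient therefore requires the explained variance $s$.

## 3 Estimator and Asymptotic Properties

Throughout, $K=K_n\ge n$ and $0<\mu^2=\mu_n^2\le n$. We put
$$\tau^2=\mu^2/n,\qquad \Delta_n=\sqrt K/\mu^2 ,$$
so that $\Delta_n\ge n^{-1/2}$. The constants $L\ge7$ and $M\ge2$ are fixed.

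### 3.1 Simple case: weak instruments

#### 3.1.1 Estimator

For functions $p$ and $q$ of $(y,Y)$, define
$$\mathsf B(p,q)=\mathbb E[pZ]'\,\mathbb E[qZ],\qquad \widehat{\mathsf B}(p,q)=\frac1{n(n-1)}\sum_{i\ne j}p_i\,Z_i'Z_j\,q_j .$$
If the latent outcome $y^*=\delta+\beta Y-u$ were observed, the jackknife ratio $\widehat{\mathsf B}(y^*,Y)/\widehat{\mathsf B}(Y,Y)$ would estimate $\beta$. For the binary outcome we correct this ratio by a series.

Let $\Omega^2=\operatorname{Var}(bY+e)$ and $x=(t,g,r)=(a,\,b,\,bv+\kappa)/\Omega$. Then
$$\vartheta=\frac{(t,\ g,\ r-gv)}{\sqrt{1-2gr+g^2v}} . \tag{3.1}$$
Under the assumptions below, $\Omega$ is bounded and $\Omega^2\ge\operatorname{Var}(e\mid V)=(1+\psi^2\sigma^2)^{-1}$. Hence $x$ lies in a fixed cube $\mathcal X$.

Let $H_k(z;v)=\mathbb E(z+\mathrm i\sqrt vN)^k$, with $N$ standard normal, be the Hermite polynomials. Put
$$c_k=\frac{\Phi^{(k)}(t)g^k}{k!},\qquad \dot c_k=\frac{\partial c_k}{\partial t},\qquad \bar H_k=\mathbb EH_k(Y;v),\qquad \rho_k=\frac{\mathsf B(H_k(Y;v),Y)}{\mathsf B(Y,Y)},$$
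and
$$\Psi_J(x)=\sum_{k=0}^J\big(c_k\bar H_k,\ \ c_k\bar H_{k+1}+r\dot c_k\bar H_k,\ \ c_k\rho_k\big),\qquad \Gamma=\Big(\mathbb Ey,\ \ \mathbb E[yY],\ \ \frac{\mathsf B(y,Y)}{\mathsf B(Y,Y)}\Big).$$
We form $\widehat\Psi_J$ and $\widehat\Gamma$ by replacing $\mathsf B$ with $\widehat{\mathsf B}$ and all other moments, including $v$, with sample moments. Let $\widehat x$ minimize $\|\widehat\Psi_J(x)-\widehat\Gamma\|$ over $\mathcal X$. This problem is three-dimensional for every $K$.

The estimator $\widehat\vartheta_J$ is obtained from (3.1) at $(\widehat x,\widehat v)$. The estimator $\widehat\beta_J$ is then obtained from (2.2) with $s$ replaced by zero. Whenever (2.2) or (3.1) is evaluated at estimates, undefined values are set to zero and each coordinate is truncated to $[-L,L]$. Neither estimator uses $\mu$.

#### 3.1.2 Asymptotic Properties

For a random variable, $\|\cdot\|_k$ denotes the $L^k$ norm.

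**Assumption 1.** Model (2.1) holds with $|\delta|,|\beta|,|\psi|\le L$ and $1/2\le\sigma\le2$.

**Assumption 2.** (i) $\lambda_{\max}(\mathcal K)\le M$, and $\|w'Z\|_k\le L\sqrt k\,\|w'Z\|_2$ for all $w\in\mathbb R^K$ and $k\ge2$. (ii) $s\le\tau^2$ and $\|\mathbb E[ZY]\|\ge\tau/L$.

**Assumption 3.** $\lambda_{\min}(\mathcal K)\ge1$.

Assumption 2(ii) is a relevance condition. Since $\|\mathbb E[ZY]\|^2\le Ms$, it makes the concentration parameter $ns/\sigma^2$ of exact order $\mu^2$. Assumption 3 says that the covariance is well-conditioned. The law of $Z$ is otherwise unknown.

Let $\mathcal P_n^*$ be the class of models that satisfy Assumptions 1 and 2, and let $\mathcal P_n\subset\mathcal P_n^*$ be those that also satisfy Assumption 3. For a target $T$ and a class $\mathcal P$, the minimax risk is
$$\mathcal R(T;\mathcal P)=\inf_{\widehat T}\sup_{P\in\mathcal P}\mathbb E_P\|\widehat T-T(P)\| .$$
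As a benchmark, Lemma 1 shows that when $\Delta_n\to0$, the linear jackknife ratio has error $O_p(\Delta_n)$ on all of $\mathcal P_n^*$, whatever the strength.

**Theorem 1.** There are positive constants $C$ and $\tau_0\le1/(2C)$, depending only on $L$ and $M$, with the following property. If $\tau\le\tau_0$, then for each $J\ge2$ and uniformly over $\mathcal P_n^*$,
$$\mathbb E\|\widehat\vartheta_J-\vartheta\|\le C_J\Delta_n+(C\tau)^J,\qquad \mathbb E|\widehat\beta_J-\beta|\le C_J(\Delta_n+\tau^2),$$
where $C_J$ depends only on $J$, $L$ and $M$.

The bias of $\widehat\vartheta_J$ falls geometrically in $J$. The term $\tau^2$ for the coefficient comes from ignoring $s$. The next theorem shows that no estimator can remove it.

**Theorem 2.** Fix $\epsilon>0$, and let $\mathcal P$ be either $\mathcal P_n$ or $\mathcal P_n^*$.

(i) If $\mu^2\le n^{1-\epsilon}$, then
$$\mathcal R(\vartheta;\mathcal P)\asymp\mathcal R(b;\mathcal P)\asymp\min\Big\{1,\ \frac{\sqrt K}{\mu^2}\Big\}.$$

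(ii) If $K\ge n^{1+\epsilon}$, then for every $\mu^2\le n$,
$$\mathcal R(\beta;\mathcal P)\asymp\min\Big\{1,\ \frac{\sqrt K}{\mu^2}+\frac{\mu^2}{n}\Big\}.$$

When $K=o(n^2)$, the best strength for estimating the coefficient is thus $\mu^2\asymp n^{1/2}K^{1/4}$. For example, let $K=n^{3/2}$. Then $\beta$ is consistently estimable exactly when $n^{3/4}\ll\mu^2\ll n$, and the best rate is $n^{-1/8}$, attained at $\mu^2=n^{7/8}$.

**Remark 1.** The proof of (ii) applies unchanged to the degree of endogeneity $\operatorname{Corr}(u,V)=-\kappa/\sigma$, which involves no normalization. One cannot evade the bound by adding noise to the instruments, because doing so changes $V$ and hence the parameter. $\square$

**Remark 2.** Theorem 1 extends to an instrument with values in a separable Hilbert space, with $\Delta_n$ replaced by $1/\mu+\|\mathcal K\|_{\mathrm{HS}}/\mu^2$ (see the end of its proof). Suppose that $\mathcal K$ has bounded trace, as in Seong (2022), and that $\mu=n^\ell$ with $0<\ell<1/2$. Under Assumptions 1 and 2, the ASF is then estimated at the rate $1/\mu$ without a source condition. $\square$

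### 3.2 General case: instruments of any strength

#### 3.2.1 Estimator

With strong instruments the series above need not converge, and Example 1 shows that a single learned instrument may fail to identify $\vartheta$. We therefore use the whole bilinear form $\mathsf B$.

Let $\mathcal F$ consist of $y$, $\cos\omega Y$ and $\sin\omega Y$ for rational $\omega$. Let $\mathbf T(P)$ be a sequence that lists $\mathbb E[yY]$, $\mathbb Ep$ and $\mathsf B(p,q)$ for all $p,q\in\mathcal F$, and let $\widehat{\mathbf T}$ be its sample version. We use the metric
$$d(\mathbf T,\widetilde{\mathbf T})=\sum_j2^{-j}\min\{1,|T_j-\widetilde T_j|\}.$$
Fix a sequence in $\mathcal P_n$ whose image is dense in $\mathbf T(\mathcal P_n)$. Let $\widehat P$ be its first element that minimizes $d(\widehat{\mathbf T},\mathbf T(\cdot))$ to within $1/n$, and estimate $\vartheta$ by $\vartheta(\widehat P)$. This estimator serves to establish feasibility and is not intended for computation.

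To estimate $s$ we follow Kong and Valiant (2018). Let $\widehat{\mathsf B}_k(p,q)$ be the average, over distinct indices $i_0,\dots,i_k$, of
$$p_{i_0}(Z_{i_0}'Z_{i_1})(Z_{i_1}'Z_{i_2})\cdots(Z_{i_{k-1}}'Z_{i_k})\,q_{i_k}.$$
Thus $\widehat{\mathsf B}_1=\widehat{\mathsf B}$. We set
$$\widehat s_m=\sum_{k=1}^m\binom mk(-1)^{k+1}M^{-k}\,\widehat{\mathsf B}_k(Y,Y). \tag{3.2}$$

#### 3.2.2 Asymptotic Properties

**Theorem 3.** (i) $\mathcal R(\vartheta;\mathcal P_n)\to0$ if and only if $\mu^2/\sqrt K\to\infty$. The same holds for $\mathcal R(b;\mathcal P_n)$.

(ii) $\mathcal R(\beta;\mathcal P_n)\to0$ if and only if
$$\frac{\mu^2}{\sqrt K}\to\infty\qquad\text{and}\qquad\min\Big\{\frac{\mu^2}n,\ \frac{\log(K/n)}{\log n}\Big\}\to0 .$$

Part (i) says that the ASF has the same consistency threshold as the linear model. With strong instruments, it allows any $K=o(n^2)$. The key inequality is
$$|\mathbb E[\gamma p]|\le\|\pi\|\,\mathsf B(p,p)^{1/2}.$$
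It lets us verify that a function $p(y,Y)$ is orthogonal to $\gamma$ without estimating $\gamma$.

### 3.3 Strong instruments with a nearly singular covariance

The sufficiency part of Theorem 3(i) uses Assumption 3 only to bound $\|\pi\|$. By Theorem 1, no such bound is needed when $\tau\le\tau_0$. For stronger instruments it cannot be dropped.

**Theorem 4.** Let $\mu^2=n$ and $K\ge n+2$. Every statistic $\widehat S$ with values in $\{-1,1\}$ satisfies
$$\sup_{P\in\mathcal P_n^*:\ |\beta|=2}P\big(\widehat S\ne\operatorname{sign}\beta\big)\ge\frac12 .$$

This holds for every $n$, and it does not depend on the normalization. In the models used in the proof, $b=\pm2/\sqrt{17}$. The first coordinate of $Z$ alone would estimate $\beta$ at the rate $n^{-1/2}$ if the latent outcome were observed.

## 4 Conclusion

When instruments outnumber observations, strength has a cost in the binary response model that it does not have in the linear model. The part of the first stage that cannot be learned enters the normalization of the coefficient. If the covariance is nearly singular, it can also conceal the sign of the effect. These results favor reporting the ASF and its partial effects.

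The analysis has limits. For the ASF with strong instruments we prove consistency but no rate. We derive no limiting distributions and do not study finite-sample performance. The upper bounds rely on normality of $V$, allow no exogenous regressor other than the intercept, and exclude rarely active dummy instruments.

## Appendix: Proofs of the results in Section 3

The letter $C$ denotes a constant that may change from line to line and does not depend on $n$ or on the model within the class. Dependence on $J$ or $k$ is shown by a subscript. TV is the total variation distance.

### A.1 Proofs

The maps (2.2) and (3.1) are Lipschitz on a ball of fixed radius around every admissible value, and their truncated versions are bounded. A plug-in estimator therefore has error at most $C$ times the error of its inputs. In particular,
$$|\widehat\beta-\beta|\le C\big(\|\widehat\vartheta-\vartheta\|+|\widehat v-v|+|\widehat s-s|\big). \tag{A.1}$$

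**Proof of Theorem 1.** Let $E_n$ be the sum of the absolute errors of the following statistics:

- the sample means of $y$, $yY$ and $Y^k$ for $k\le J+1$;
- $\tau^{-2}\widehat{\mathsf B}(p,Y)$ for $p\in\{y,1,Y,\dots,Y^J\}$.

By Lemma 1 and $n^{-1/2}\le\Delta_n$, we have $\mathbb EE_n\le C_J\Delta_n$. Assumption 2 gives $\tau^{-2}\mathsf B(Y,Y)\ge L^{-2}$, and Lemma 2(iii) gives $\tau^{-2}|\mathsf B(p,Y)|\le C_J$. Hence, on the event $E_n\le1/(2L^2)$,
$$\sup_{\mathcal X}\|\widehat\Psi_J-\Psi_J\|+\|\widehat\Gamma-\Gamma\|\le C_JE_n .$$
The definition of $\widehat x$ and Lemma 2(ii) give
$$C^{-1}\|\widehat x-x\|\le\|\Psi_J(\widehat x)-\Psi_J(x)\|\le4\sup_{\mathcal X}\|\widehat\Psi_J-\Psi_J\|+2\|\widehat\Gamma-\Gamma\|+2\|\Psi_J(x)-\Gamma\| .$$
By Lemma 2(i), it follows that $\|\widehat\vartheta_J-\vartheta\|\le C_JE_n+(C\tau)^J$ on that event. The same bound holds off the event, because $\widehat\vartheta_J$ is bounded. Taking expectations, and decreasing $\tau_0$ if necessary, proves the first claim. The second follows from (A.1) with $\widehat s=0$.

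For Remark 2, note that Assumption 2(i) gives $\mathbb E[p^2Z\otimes Z]\preceq C_J\mathcal K$. The kernel of $\widehat{\mathsf B}(p,Y)$ therefore has second moment at most $C_J\|\mathcal K\|_{\mathrm{HS}}^2$. By Lemma 2(iii), its conditional mean given one observation has second moment at most $C_J\tau^2$. Thus
$$\operatorname{Var}\widehat{\mathsf B}(p,Y)\le C_J\big(\tau^2/n+\|\mathcal K\|_{\mathrm{HS}}^2/n^2\big).$$
The dimension is used nowhere else. $\square$

**Proof of Theorem 2.** It suffices to prove the upper bounds on $\mathcal P_n^*$ and the lower bounds on $\mathcal P_n$. All risks are bounded.

For (i), take $J\ge\max\{2,1/\epsilon\}$ in Theorem 1, so that $\tau^J\le n^{-1/2}\le\Delta_n$. Lemma 4 gives the lower bound.

For (ii), the upper bound is Theorem 1 if $\tau\le\tau_0$ and is trivial otherwise. If $K\le n^2$, the lower bound follows from Lemmas 4 and 5. If $K>n^2$, then $\Delta_n>1$ and Lemma 4 suffices. $\square$

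**Proof of Theorem 3.** Necessity of $\Delta_n\to0$ follows from Lemma 4. If the second condition in (ii) fails, there is a subsequence along which $\tau$ is bounded away from zero and $K\ge n^{1+\epsilon}$ for some $\epsilon>0$. Theorem 2(ii) then rules out consistency.

For sufficiency, it is enough to show that every subsequence has a further subsequence along which the risk vanishes.

(i) If $\tau\le\tau_0$ along the subsequence, Theorem 1 bounds the limiting risk by $2^{-J}$ for every $J$. Suppose instead that $\tau>\tau_0$. Since $K=o(n^2)$, Lemma 1 gives $\sup_{\mathcal P_n}\mathbb E\,d(\widehat{\mathbf T},\mathbf T(P))\to0$. Moreover,
$$d(\mathbf T(\widehat P),\mathbf T(P))\le2\,d(\widehat{\mathbf T},\mathbf T(P))+1/n .$$
Lemma 3 now shows that the bounded estimator $\vartheta(\widehat P)$ is uniformly consistent.

(ii) If $\tau\to0$ along the subsequence, apply Theorem 1. Otherwise we may assume $K=n^{1+o(1)}$. By Lemma 1,
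$$\mathbb E\widehat s_m=\pi'\mathcal K\{I-(I-\mathcal K/M)^m\}\pi .$$
Under Assumption 3, this differs from $s$ by at most $(1-1/M)^m$. The variance of $\widehat s_m$ is at most $C_mK^m/n^{m+1}$, which tends to zero. By (i) and (A.1), the limiting risk is at most $C(1-1/M)^m$ for every $m$. $\square$

**Proof of Theorem 4.** Take $(y,Y,\gamma,\zeta)$ from Example 1, and let $G\sim\mathcal N(0,I_{K-2})$ be independent of all its variables. For $\varepsilon>0$ and $U\in\mathbb R^{K-2}$, put
$$Z=(\zeta,\ \varepsilon G',\ \varepsilon U'G+\varepsilon^2\gamma)' .$$
Then $\gamma$ is linear in $Z$, and Assumptions 1 and 2(ii) hold with $\tau=1$.

Any $w'Z$ has the form $w_1\zeta+\xi$, where $\xi$ is normal and $|\mathbb E[\zeta\xi]|\le e^{-1/2}\|\xi\|_2$. Hence
$$\|w'Z\|_k\le\sqrt k\,(|w_1|+\|\xi\|_2)\le3\sqrt k\,\|w'Z\|_2 .$$
Give $U$ the prior $\mathcal N(0,I_{K-2})$. As $\varepsilon\to0$ with $n$ fixed, $\lambda_{\max}(\mathcal K)\to1$. The model thus belongs to $\mathcal P_n^*$ with prior probability tending to one.

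The $n\times(K-2)$ matrix $\mathbf G$ with rows $G_i'$ has rank $n$ almost surely. Condition on $\mathbf G$ and on the variables of Example 1. The last column of the instrument matrix, divided by $\varepsilon$, then has law $\mathcal N(\varepsilon\boldsymbol\gamma,\mathbf G\mathbf G')$, where $\boldsymbol\gamma=(\gamma_i)_{i\le n}$. This converges in TV to $\mathcal N(0,\mathbf G\mathbf G')$.

After rescaling, the law of the data therefore converges in TV to that of $(y_i,Y_i,\zeta_i)_{i\le n}$ together with independent noise. By Example 1, the limit is the same for both signs of $\beta$. The two prior-averaged error probabilities of $\widehat S$ thus sum to at least $1-o(1)$ as $\varepsilon\to0$. $\square$

### A.2 Lemmas

**Lemma 1.** Suppose that Assumption 2(i) holds and that $p$ and $q$ have bounded fourth moments. Then $\widehat{\mathsf B}_k(p,q)$ has mean $\mathbb E[pZ]'\mathcal K^{k-1}\mathbb E[qZ]$ and variance at most $C_kK^k/n^{k+1}$.

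*Proof.* The mean follows from independence. For any random variable $\xi$ with bounded fourth moment, the Cauchy–Schwarz inequality gives the first bound below, and the other two follow by summing over coordinates:
$$\mathbb E[\xi^2ZZ']\preceq CI,\qquad \mathbb E[\|Z\|^2ZZ']\preceq CKI,\qquad \mathbb E[\xi^2\|Z\|^2]\le CK. \tag{A.2}$$
Condition the kernel on $j$ of its arguments, relabeled $1,\dots,j$ in their order along the chain. For $j\ge2$, the conditional mean has the form
$$\xi_1(Z_1'Q_1Z_2)\cdots(Z_{j-1}'Q_{j-1}Z_j)\,\xi_j .$$
Here the $Q_l$ are powers of $\mathcal K$. Each of $\xi_1$ and $\xi_j$ is $p$, $q$, or a linear form $w'Z$ with $\|w\|\le C_k$, evaluated at the corresponding observation.

Square this expression and integrate out the observations in order, using (A.2). The result is at most $C_kK^{j-1}$. For $j=1$ the conditional mean is a product of two such $\xi$'s, and the same bound holds.

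A fraction $O(n^{-j})$ of all pairs of index tuples share exactly $j$ indices. The variance is therefore at most $C_k\sum_{j=1}^{k+1}K^{j-1}/n^j$. The claim follows because $K\ge n$. $\square$

**Lemma 2.** There is $\tau_0>0$ such that the following hold on $\mathcal P_n^*$ for $\tau\le\tau_0$ and all $J\ge1$.

(i) At the true $x$, $\|\Psi_J(x)-\Gamma\|\le(C\tau)^J$.

(ii) $\|\Psi_J(x_1)-\Psi_J(x_2)\|\ge C^{-1}\|x_1-x_2\|$ for all $x_1,x_2\in\mathcal X$.

(iii) $\|\mathbb E[yZ]\|\le C\tau$ and $\|\mathbb E[Y^kZ]\|\le C_k\tau$.

*Proof.* We have $y=1\{t+g\gamma+N_0\ge0\}$, where $N_0=(bV+e)/\Omega$. The pair $(N_0,V)$ is normal and independent of $Z$, with $\operatorname{Var}N_0=1-g^2s>0$ and $\operatorname{Cov}(N_0,V)=r-gs$. Hence
$$\mathbb E[y\mid Z]=F:=\Phi\Big(\frac{t+g\gamma}{\sqrt{1-g^2s}}\Big),\qquad \mathbb E[yY\mid Z]=\gamma F+(r-gs)\,\partial_tF .$$
As a function of $(\gamma,s)$, $F$ is holomorphic on $\mathbb C\times\{|g^2s|<1\}$. It satisfies $\partial_sF=-\frac12\partial_\gamma^2F$ and equals $\Phi(t+g\gamma)$ at $s=0$. Its Taylor series is therefore $\sum_kc_kH_k(\gamma;s)$. Likewise, $\partial_tF=\sum_k\dot c_kH_k(\gamma;s)$. Using $\gamma H_k=H_{k+1}+ksH_{k-1}$ and $kc_k=g\dot c_{k-1}$, we obtain
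$$\mathbb E[y\mid Z]=\sum_{k\ge0}c_kH_k(\gamma;s),\qquad \mathbb E[yY\mid Z]=\sum_{k\ge0}\{c_kH_{k+1}(\gamma;s)+r\dot c_kH_k(\gamma;s)\}. \tag{A.3}$$

Normality of $V$ gives $\mathbb E[H_k(Y;v)\mid Z]=H_k(\gamma;s)$. Assumption 2 gives
$$\|H_k(\gamma;s)\|_2\le(\|\gamma\|_{2k}+\sqrt s\,\|N\|_{2k})^k\le(C\tau)^k\sqrt{k!}.$$
Also, $\|\mathbb E[\xi Z]\|\le\sqrt M\|\xi\|_2$ for every random variable $\xi$. Thus, for $k\ge1$,
$$|\bar H_k|+\|\mathbb E[H_k(Y;v)Z]\|+\tau|\rho_k|\le(C\tau)^k\sqrt{k!}. \tag{A.4}$$
Fourier inversion gives $|\Phi^{(k)}|\le2^k\sqrt{k!}$. For $k\ge1$, $c_k$ and its partial derivatives of order at most two are therefore bounded on $\mathcal X$ by $C^k/\sqrt{k!}$.

For small $\tau_0$, the series in (A.3) consequently converge geometrically in $L^2$. Termwise integration gives $\Gamma=\Psi_\infty(x)$, and summing the tail proves (i). Part (iii) follows from (A.3), (A.4) and $\mathbb EZ=0$.

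Finally, $\bar H_0=\rho_1=1$ and $\bar H_1=\rho_0=0$. By the bounds above, $\Psi_J$ differs from
$$(t,g,r)\mapsto(\Phi(t),\ r\phi(t),\ g\phi(t))$$
by a map whose Lipschitz constant on $\mathcal X$ is at most $C\tau$, uniformly in $J$. The displayed map has a Lipschitz inverse on the image of $\mathcal X$. This proves (ii) for small $\tau_0$. $\square$

The next lemma is the identification result behind Theorem 3(i).

**Lemma 3.** Suppose that, along a subsequence, $\tau$ is bounded away from zero and $P_n,\widetilde P_n\in\mathcal P_n$ satisfy $d(\mathbf T(P_n),\mathbf T(\widetilde P_n))\to0$. Then $\vartheta(P_n)-\vartheta(\widetilde P_n)\to0$ along that subsequence.

*Proof.* Pass to a further subsequence along which, in both models, $(\delta,\beta,\psi,\sigma)$ converges and the law of $\gamma$ converges weakly. The moments of $\gamma$ are bounded, and $\mathbb E[y\mid\gamma,V]$ is bounded and continuous in all its arguments. All the scalar expectations used below therefore converge to their values in the two limit models.

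In both limit models $\gamma$ is nondegenerate. They share the law of $Y$ and the values of $\mathbb Ey$ and $\mathbb E[yY]$. We must show that $\vartheta=\widetilde\vartheta$. By symmetry, assume $\sigma\ge\widetilde\sigma$.

**Step 1: A coupling.** Comparing the characteristic functions of $Y$ shows that $\widetilde\gamma$ has the law of $\gamma+\xi$, where $\xi\sim\mathcal N(0,\sigma^2-\widetilde\sigma^2)$ is independent of $\gamma$. We can thus construct both limit models from independent variables $\gamma,\xi,\widetilde V,\eta,\widetilde\eta$ by setting
$$\widetilde\gamma=\gamma+\xi,\qquad V=\xi+\widetilde V,\qquad Y=\gamma+V=\widetilde\gamma+\widetilde V .$$
Let $y$ and $\widetilde y$ be the two outcomes. We know that $y-\widetilde y$ is orthogonal to $1$ and to $Y$.

**Step 2: $y-\widetilde y$ is orthogonal to $\gamma$.** Trigonometric polynomials with rational frequencies are dense in $L^2$ of any law on $\mathbb R$. Moreover,
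$$\mathbb E[e^{\mathrm i\omega Y}\mid\widetilde\gamma]=e^{-\omega^2\widetilde\sigma^2/2}e^{\mathrm i\omega\widetilde\gamma}.$$
For each $\varepsilon>0$, there is therefore such a polynomial $q$ with
$$\big\|\mathbb E[\widetilde y-q(Y)\mid\widetilde\gamma]\big\|_2\le\varepsilon . \tag{A.5}$$
Let $p(y,Y)=y-q(Y)$. Under $\widetilde P_n$, $\mathbb E[p\mid Z]$ depends on $Z$ only through the first-stage mean. Hence (A.5) gives
$$\mathsf B(p,p)\le M\,\|\mathbb E[p\mid Z]\|_2^2\le M\varepsilon^2+o(1).$$
Since $p$ is a fixed linear combination of elements of $\mathcal F$, we also have $\mathsf B(p,p)\le M\varepsilon^2+o(1)$ under $P_n$.

Assumption 3 gives $\|\pi\|^2\le s\le1$, so $|\mathbb E[\gamma p]|\le\mathsf B(p,p)^{1/2}$ under $P_n$. In the limit,
$$|\mathbb E[\gamma(y-q(Y))]|\le\sqrt M\,\varepsilon .$$
In the coupling, $(\widetilde y,Y)$ is independent of $\gamma$ given $\widetilde\gamma$. Thus (A.5) also gives $|\mathbb E[\gamma(\widetilde y-q(Y))]|\le\varepsilon$. Letting $\varepsilon\to0$ yields $\mathbb E[\gamma(y-\widetilde y)]=0$.

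**Step 3: Monotonicity.** The pair $(\widetilde e,V)$ is normal, is independent of $\gamma$, and has covariance $\widetilde\kappa$. Hence $\mathbb E[y\mid\gamma,V]=\Phi(\ell)$ and $\mathbb E[\widetilde y\mid\gamma,V]=\Phi(\widetilde\ell)$, where
$$\ell=\frac{a+bY+\kappa V/\sigma^2}{\sqrt{1-\kappa^2/\sigma^2}},\qquad \widetilde\ell=\frac{\widetilde a+\widetilde bY+\widetilde\kappa V/\sigma^2}{\sqrt{1-\widetilde\kappa^2/\sigma^2}} .$$
The same $\sigma$ appears in both expressions. Since $\ell-\widetilde\ell$ lies in the span of $1$, $Y$ and $\gamma$, Steps 1 and 2 give
$$\mathbb E\big[(\Phi(\ell)-\Phi(\widetilde\ell))(\ell-\widetilde\ell)\big]=0 .$$
As $\Phi$ is strictly increasing, $\ell=\widetilde\ell$ almost surely. The variables $1$, $Y$ and $V$ are linearly independent, so the coefficients agree. The coefficient of $V$ is strictly increasing in $\kappa$. Hence $\kappa=\widetilde\kappa$, and then $(a,b)=(\widetilde a,\widetilde b)$. $\square$

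The remaining lemmas use the standard two-prior bound. Suppose that two priors each give probability $1-o(1)$ to $\mathcal P_n$. Suppose also that, with probability $1-o(1)$, a scalar target $T$ is at least $T_+$ under the first and at most $T_-<T_+$ under the second. Then
$$\mathcal R(T;\mathcal P_n)\ge\tfrac12(T_+-T_-)(1-\mathrm{TV}-o(1)), \tag{A.6}$$
where TV is the distance between the two mixture laws of the data.

Our priors take the following form. Let $(X,Y,e)$ be centered normal, where $X\sim\mathcal N(0,I)$ has fixed dimension and is independent of $e\sim\mathcal N(0,1)$. Let $G\sim\mathcal N(0,I_K)$ be independent of them, and set
$$y=1\{bY+e\ge0\},\qquad Z=UX+G .$$
The matrix $U$ is drawn once, with iid $\mathcal N(0,\Lambda/K)$ rows. Given $U$, put $\gamma=\mathbb E[Y\mid Z]$, $\kappa=\operatorname{Cov}(Y,e)$ and $h=\operatorname{Cov}(X,Y)$. Provided that $\kappa^2<\sigma^2$, model (2.1) holds with $\vartheta=(0,b,\kappa)$ and
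$$\mathcal K=I+UU',\qquad s=h'U'U(I+U'U)^{-1}h,\qquad \|\mathbb E[ZY]\|^2\ge s. \tag{A.7}$$
By the law of large numbers, $\Lambda^{-1/2}U'U\Lambda^{-1/2}\to I$ in probability.

**Lemma 4.** For large $n$, both $\mathcal R(b;\mathcal P_n)$ and $\mathcal R(\beta;\mathcal P_n)$ are at least $C^{-1}\min\{1,\Delta_n\}$.

*Proof.* Let $Y$ and $N$ be independent standard normal variables. Put $g_0=\frac14\min\{1,\Delta_n\}$, $g=\pm g_0$, $\Lambda=\tau^2/2$, and
$$X=\frac{Y+gN}{\sqrt{1+g^2}},\qquad e=\frac{N-gY}{\sqrt{1+g^2}},\qquad b=-\kappa=\frac g{\sqrt{1+g^2}} .$$
Then $y=1\{N\ge0\}$ under both priors. By (A.7), with probability tending to one, $\tau^2/4\le s\le\min\{\tau^2,1/2\}$ and $\lambda_{\max}(\mathcal K)\le2$. The model then lies in $\mathcal P_n$. Both $b$ and $\beta$ have the sign of $g$ and absolute value at least $g_0/2$.

Given the sample vectors $\mathbf Y$ and $\mathbf N$, the $K$ columns of the instrument matrix are iid $\mathcal N(0,\Sigma_\pm)$, with $\Sigma_\pm=I_n+\tau^2\mathbf X_\pm\mathbf X_\pm'/(2K)$. We have
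$$\|\Sigma_+-\Sigma_-\|_{\mathrm{HS}}\le2\tau^2g_0\|\mathbf Y\|\|\mathbf N\|/K .$$
Since $\Sigma_\pm\succeq I_n$, the Kullback–Leibler (KL) divergence per column is at most $\frac12\|\Sigma_+-\Sigma_-\|_{\mathrm{HS}}^2$. The total divergence is therefore at most $2g_0^2n^2\tau^4/K\le1/8$. Pinsker's inequality gives $\mathrm{TV}\le1/4$, and (A.6) completes the proof. $\square$

**Lemma 5.** Fix $\epsilon>0$. If $n^{1+\epsilon}\le K\le n^2$, then $\mathcal R(\beta;\mathcal P_n)\ge C^{-1}\tau^2$ for large $n$, where $C$ may depend on $\epsilon$.

*Proof.* Fix an integer $m>1/\epsilon$ and distinct points $\lambda_0,\dots,\lambda_m\in[3/2,7/4]$. By Lagrange interpolation, there are $l_0,\dots,l_m$ such that $\sum_jl_jf(\lambda_j)=f(0)$ for every polynomial $f$ of degree at most $m$. Choose $\varepsilon_m\in(0,1/20)$ so small that the weights
$$w_j^\pm=\frac1{3(m+1)}\pm\varepsilon_ml_j$$
are positive. They sum to $1/3\pm\varepsilon_m$. Define
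$$\Lambda=\operatorname{diag}(\lambda_j-1),\qquad h_j^\pm=\tau\Big(\frac{w_j^\pm\lambda_j}{\lambda_j-1}\Big)^{1/2}.$$
Then $\|h^\pm\|^2<2$. For $1\le k\le m$, the quantity
$$h^{\pm\prime}\Lambda^kh^\pm=\tau^2\sum_jw_j^\pm\lambda_j(\lambda_j-1)^{k-1}$$
does not depend on the sign, because $\lambda(\lambda-1)^{k-1}$ vanishes at zero.

Let $(X,A)$ be centered normal and independent of $e$, with $\operatorname{Var}A=2$ and $\operatorname{Cov}(X,A)=h^\pm$. Set $Y=A+e/2$ and $b=1/2$, so that $\kappa=1/2$ and $v=9/4$. By (A.7), $s/\tau^2\to1/3\pm\varepsilon_m$ in probability, and the model lies in $\mathcal P_n$ with probability tending to one. By (2.2),
$$\beta=\frac12\Big(1-\frac1{9-4s}\Big)^{-1/2}.$$
The derivative of this function is positive and bounded away from zero on $[0,1]$. The two priors therefore separate $\beta$ by a multiple of $\tau^2$.

The data are the same function of $(A_i,Z_i)$ and the independent variables $e_i$ under both priors. Lemma 6 and (A.6) complete the proof. $\square$

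**Lemma 6.** In the setting of the preceding proof, the TV distance between the two mixture laws of $(A_i,Z_i)_{i\le n}$ tends to zero.

*Proof.* Write $Z_{ij}=W_j'X_i/\sqrt K+G_{ij}$, where the $W_j$ are iid $\mathcal N(0,\Lambda)$. Let $R=\log^2n$ and $\theta=R/\sqrt K$. Let $\iota$ be a fair sign that selects the prior. For any experiment with two hypotheses, the mutual information $\mathcal I$ between $\iota$ and the data satisfies $\mathrm{TV}^2/2\le\mathcal I\le\mathrm{TV}\log2$. We may therefore work with either quantity.

**Step 1: Reduction to binary signals.** Let $\Theta_{ij}$ be $W_j'X_i$ clipped to $[-R,R]$. The variable $W_j'X_i$ has exponential tails, so the probability that any entry is clipped is at most $Cn^3e^{-R/C}\to0$.

Draw conditionally independent signs $S_{ij}$ with means $\Theta_{ij}/R$, and replace $\Theta_{ij}/\sqrt K+G_{ij}$ by $\theta S_{ij}+G_{ij}$. Given all $X_i$, $A_i$ and $W_j$, this adds to each entry a centered variable $\xi$ with $|\xi|\le2\theta$ and $\mathbb E\xi^2\le\theta^2$. If $\widetilde\xi$ is an independent copy, the $\chi^2$ divergence for one entry is
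$$\mathbb Ee^{\xi\widetilde\xi}-1\le\mathbb E(\xi\widetilde\xi)^2\le\theta^4$$
for large $n$. The total KL divergence is at most $nK\theta^4=nR^4/K\to0$. We may thus assume that $Z_{ij}=\theta S_{ij}+G_{ij}$.

**Step 2: Reduction to erasures.** Let $p_n=e^{4\theta^2}-1$, which is at most $5R^2/K$ for large $n$. Let $P$ and $Q$ be two laws of a sign $S$, and let $\phi_\pm$ be the densities of $\mathcal N(\pm\theta,1)$. By convexity, the $\chi^2$ divergence between the corresponding laws of $\theta S+G$ is
$$(P_+-Q_+)^2\int\frac{(\phi_+-\phi_-)^2}{Q_+\phi_++Q_-\phi_-}\le p_n(P_+-Q_+)^2\le p_n\,\chi^2(P\|Q).$$
The identity
$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-z)P+zQ\big)\frac{dz}z$$
shows that the KL divergence contracts by the same factor. Thus, if $O$ denotes all the other observations,
$$\mathcal I(\iota;Z_{ij}\mid O)\le p_n\,\mathcal I(\iota;S_{ij}\mid O).$$
The right side is the information obtained by seeing $S_{ij}$ with probability $p_n$ and nothing otherwise. Replace the entries one at a time in this way. It then suffices to treat the experiment that reveals all the $A_i$, and each $S_{ij}$ independently with probability $p_n$.

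**Step 3: The revealed graph.** The revealed pairs $(i,j)$ form a random bipartite graph on rows and columns, independent of all other variables. If a column has one revealed entry, that entry is a fair sign independent of the other observations and of $\iota$, because $W_j$ is symmetric. We delete all columns with fewer than two revealed entries.

The expected number of cycles is at most $\sum_{k\ge2}(nKp_n^2)^k\to0$. A component with more than $m$ rows contains a tree with $m+1$ rows and $k\le m$ columns. The expected number of such trees is at most
$$C\sum_{k=1}^mn^{m+1}K^kp_n^{m+k}\le CR^{4m}\,n\,(n/K)^m\to0,$$
because $m\epsilon>1$. With probability tending to one, every component is therefore a tree with at most $m$ rows and fewer than $m$ columns.

**Step 4: The law on a tree.** Fix such a graph. Under each prior the components are independent, and the $A_i$ are iid $\mathcal N(0,2)$. For a component with edge set $\mathcal E$, the conditional probability of the signs $(s_{ij})$ given the $A_i$ is
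$$2^{-|\mathcal E|}\sum_{\mathcal D\subset\mathcal E}R^{-|\mathcal D|}\Big(\prod_{(i,j)\in\mathcal D}s_{ij}\Big)\,\mathbb E\Big[\prod_{(i,j)\in\mathcal D}\Theta_{ij}\ \Big|\ A_1,\dots,A_n\Big].$$
By Hölder's inequality, replacing each $\Theta_{ij}$ by $W_j'X_i$ changes this expression by at most $Ce^{-R/C}$ in $L^1$.

Given $A_i$, we have $X_i\sim\mathcal N(hA_i/2,\ I-hh'/2)$. Isserlis' formula expresses the unclipped expectation as a sum over ways of pairing all the edges at each column and some of the edges at each row. An unpaired edge at row $i$ receives the mean $hA_i/2$. Since the graph has no cycle, each pairing splits $\mathcal D$ into paths that end at rows. A path from row $i$ to row $\widetilde\imath$ through $k$ columns contributes the factor
$$\tfrac14A_iA_{\widetilde\imath}\;h'\Lambda\{(I-hh'/2)\Lambda\}^{k-1}h .$$
This depends on $h$ only through $h'\Lambda^lh$ for $1\le l\le k<m$, so it is the same under both priors. Summing over at most $n$ components, the conditional TV distance is at most $Cne^{-R/C}\to0$. $\square$
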